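# The Value of Arrow–Debreu Securities to an Insurer Facing Prosumers with Hidden CVaR Levels

Claude

*Autonomous unpublished manuscript*

**Abstract**

A risk-neutral insurance company sells hedging contracts to a prosumer who minimizes CVaR at a privately known level $\chi$. The prosumer's energy cost $X$ is bounded, known to the company in each scenario, and unaffected by the hedge. Contracts may use a public lottery. We compare three designs: menus of portfolios of Arrow–Debreu securities, menus of ordinary deterministic insurance policies, and posted security prices with quantity caps. For every prior, the optimal profit from securities is $\int\hat\varphi(\mathbb P(X\le x))\,dx$, where $\hat\varphi$ is the concave envelope of $c\mapsto c\Pr(\chi\ge c)$. An explicit optimal menu screens prosumers by excluding the worst scenarios from cover. Securities earn at most twice as much as policies, and the constant 2 is sharp even for posted prices. If $\chi\ge\underline\chi>0$, posted prices lose a factor of at most $43+\ln(1/\underline\chi)$ against the optimal menu, whatever the number of scenarios. The worst-case factor is asymptotic to $\ln(1/\underline\chi)$ as $\underline\chi\to0$.

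*Keywords:* Stackelberg game; Risk-hedging; Arrow–Debreu securities; CVaR; Screening

## 1. Introduction

Prosumers with renewable generation face uncertain costs and differ in their tolerance for them. Shilov et al. (2023) model the hedging of these costs as a Stackelberg game. An insurance company posts a price and a cap for one Arrow–Debreu security per scenario, and prosumers minimize the conditional value-at-risk (CVaR) of their hedged costs. When the CVaR levels are unknown, the authors propose averaging their complete-information price over the prior. They observe numerically that much of the profit is then lost.

This company sells claims on exogenous scenarios, whereas an ordinary insurer reimburses reported losses. To discourage manipulation of those reports, insurance theory requires both the indemnity and the retained loss to be nondecreasing in the loss. A claim on an exogenous scenario needs no such restriction. The extra freedom is worthless when the risk level is known, because full cover already extracts the whole surplus.

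We ask what it is worth when the level is hidden. **i)** What is the most the company can earn with securities? **ii)** By how much can this exceed the profit from ordinary policies? **iii)** How much of it can be earned by posting prices?

### 1.1. Related Work

Monopoly insurance with hidden risk attitudes goes back to Stiglitz (1977). Screening buyers by leaving them exposed to risk is also an established idea (Maskin and Riley, 1984; Landsberger and Meilijson, 1994; Chawla et al., 2018).

For distortion preferences, which include CVaR, Boonen and Zhang (2021) treat two hidden risk attitudes. Gershkov et al. (2023) treat hidden loss distributions and obtain deductibles and coverage limits. The closest work is Ghossoub et al. (2026). They find the optimal deterministic menu of policies for a continuum of ordered distortions, under a regularity condition. They also give a two-type example in which randomization increases profit, and ask whether this can happen with a continuum. For the CVaR family we optimize over all contracts and all priors, and we find the largest possible gain.

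Our first proof reduces the company's problem to linear screening with a type-dependent outside option. That class of problems is treated by Dworczak and Muir (2024) and Augias and Uhe (2025), and concavification is a standard tool for it. What is new here is the reduction, together with its implementation by contracts that never pay more than the loss. The factor 2 rests on a classical comparison between a quasiconcave function and its concave majorant (Bennett and Sharpley, 1988, Chapter 2). The logarithmic bounds adapt the familiar equal-revenue argument. The added difficulty is that the buyer chooses her own deductible and the seller can subsidize capped securities.

### 1.2. Contributions and Paper Organization

Throughout, the cost is bounded and exogenous, and a public lottery is available. Under these assumptions:

- Proposition 6 gives the optimal profit and an optimal menu for every prior.
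- Proposition 9 gives the sharp advantage of securities over policies for each range of risk levels. It never exceeds 2.
- Propositions 12 and 13 show that the worst-case loss of posted prices, over priors on $[\underline\chi,1)$, is a factor $(1+o(1))\ln(1/\underline\chi)$ as $\underline\chi\to0$.

Section 2 describes the agents and Section 3 the designs. Section 4 contains the analysis, including a community that trades risk internally and buys as a group. Section 5 gives numerical examples. The Appendix extends the profit formula beyond CVaR.

## 2. Problem Description

### 2.1. Agents

Without inter-agent risk trading, the company makes a separate offer to each prosumer. We therefore consider a single prosumer until Section 4.5. Her cost is a bounded, nonconstant random variable $X$, shifted so that its essential infimum is $0$. Its essential supremum is $\bar x$. In the notation of Shilov et al. (2023), $X$ equals $\Pi_n^t$ with probability $p^t$, up to this shift.

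We assume that $X$ depends neither on the hedge nor on the risk level. This holds when energy is traded at given scenario prices and settled within the cost: CVaR is monotone, so the prosumer minimizes her cost in each scenario separately. We do not treat feedback from hedging to the energy trades.

Contracts may depend on the scenario and on an independent uniform lottery, drawn publicly after signing. Write $F(x)=\mathbb P(X\le x)$ and $S=1-F$. Using the lottery to break ties, we obtain a uniform variable $U$ with $\{X>x\}=\{U<S(x)\}$ almost surely. Small values of $U$ are the bad scenarios, and

$$X=\int_0^{\bar x}\mathbf 1\{U<S(x)\}\,dx .$$

We call the integrand *layer* $x$. All integrals in $x$ are over $(0,\bar x)$.

### 2.2. Risk Attitudes

The prosumer's type is a level $\chi\in[0,1)$, or equivalently its odds $\theta=\chi/(1-\chi)$. She evaluates a bounded cost $Y$ by its CVaR (Rockafellar and Uryasev, 2000), whose standard primal and dual forms are

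$$\rho_\theta(Y)=\min_\eta\big\{\eta+(1+\theta)\mathbb E(Y-\eta)^+\big\}=\max\big\{\mathbb E[zY]:0\le z\le1+\theta,\ \mathbb Ez=1\big\}.\tag{1}$$

If $Y$ is a nonincreasing function of $U$, the maximum is attained at $z=(1+\theta)\mathbf 1\{U<1-\chi\}$. Hence $\rho_\theta$ is additive on such variables, and $\rho_\theta(\mathbf 1\{U<s\})=\min\{1,(1+\theta)s\}$.

Let $m$ be the image of the measure $S(x)\,dx$ under $x\mapsto F(x)/S(x)$. The risk premium of type $\theta$ is

$$C(\theta):=\rho_\theta(X)-\mathbb EX=\int\min\{\theta S(x),F(x)\}\,dx=\int\min\{\theta,r\}\,m(dr).\tag{2}$$

The company knows only the prior of the type, which is independent of the scenario and the lottery. We write $\boldsymbol\chi$ and $\boldsymbol\theta$ for the random type, and $\Pr$ and $\mathrm E$ for probabilities and expectations over types.

## 3. Designs of the Risk-Hedging Market

A contract $(\alpha,J)$ consists of a premium $\alpha$ and a bounded payment $J\ge0$, that is, a portfolio of securities. It leaves the prosumer with the cost $Y=\alpha+X-J$ and earns $\pi=\alpha-\mathbb EJ=\mathbb EY-\mathbb EX$. Every bounded $Y$ arises in this way, by taking $\alpha$ large.

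**Definition 1.** A *menu* is a set of contracts containing $(0,0)$, together with a choice of a $\rho_\theta(Y)$-minimizing contract for almost every type. The resulting $\pi$ must be measurable in the type. The profit of the menu is $\mathrm E\,\pi$.

**Definition 2.** We consider three suprema of the profit.

1. $V_{\rm AD}$ is taken over all menus.
2. $V_{\rm pol}$ is taken over menus of *policies*: $J=I(X)$, where $I(0)=0$ and both $I(x)$ and $x-I(x)$ are nondecreasing.
3. $V_{\rm post}$ is taken over *tariffs*. A tariff consists of a random price density $a\ge0$ and a bounded random cap $\bar J\ge0$. It offers all contracts $(\mathbb E[aJ],J)$ with $0\le J\le\bar J$ and finite premium.

A tariff is the instrument of Shilov et al. (2023), with price $p^ta^t$ for scenario $t$, except that the lottery may split scenarios. We call $b=a-1$ its *loading*.

**Remark 3.** Definition 1 is optimistic about ties. A price incentive like that of Shilov et al. (2023) removes this dependence. Replace each premium by $(1-\varepsilon)\alpha+\varepsilon\mathbb EJ$, which preserves all three designs and lowers the prosumer's cost by $\varepsilon\pi$. Adding the optimality inequalities before and after the change shows that every new best response earns at least $1-\varepsilon$ times as much as the old one.

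## 4. Stackelberg Game Analysis

### 4.1. Preliminaries

Define the revenue curve in the two parametrizations by

$$\varphi(c)=c\Pr(\boldsymbol\chi\ge c),\qquad R(\theta)=\theta\Pr(\boldsymbol\theta\ge\theta)=(1+\theta)\,\varphi\Big(\frac{\theta}{1+\theta}\Big).$$

The function $\varphi$ is upper semicontinuous on $[0,1]$ and vanishes at both ends. Its least concave majorant $\hat\varphi$ is therefore continuous. The contact set $\{\varphi=\hat\varphi\}$ is closed and contains $0$ and $1$, and $\hat\varphi$ is affine across each of its gaps.

For $v\in(0,1)$, let $l\le v\le h$ be the nearest contact points. There is $\lambda\in[0,1)$, with $\lambda=0$ if $l=h$, such that

$$v=(1-\lambda)l+\lambda h,\qquad\hat\varphi(v)=(1-\lambda)\varphi(l)+\lambda\varphi(h).\tag{3}$$

Both $l$ and $h$ are monotone in $v$, hence measurable. Put $\hat R(\theta)=(1+\theta)\hat\varphi(\theta/(1+\theta))$.

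**Lemma 4.** *$\hat R$ is the least concave majorant of $R$ on $[0,\infty)$. It is nondecreasing and satisfies $\hat R(r)\le r$. There is a finite random variable $\vartheta\ge0$, whose law depends only on the prior, such that $\hat R(r)=\mathrm E\min\{\vartheta,r\}$. Moreover,*

$$\mathrm E\,C(\vartheta)=\int\hat R\,dm=\int\hat\varphi(F(x))\,dx.\tag{4}$$

*Proof.* The affine function $A(1-c)+Bc$ majorizes $\varphi$ if and only if $A+B\theta$ majorizes $R$. Taking infima gives the first claim. A nonnegative concave function on $[0,\infty)$ is nondecreasing, and $R(r)\le r$ implies $\hat R(r)\le r$.

The right derivative $\hat R'_+$ is thus nonincreasing with values in $[0,1]$. It tends to $0$ because $\hat\varphi(1)=0$. Define $\vartheta$ by $\Pr(\vartheta>r)=\hat R'_+(r)$. Then (4) follows from (2), Fubini's theorem and the identity $S\hat R(F/S)=\hat\varphi(F)$. ∎

The next lemma uses two facts: CVaR is concave in the odds, and the company evaluates costs as type $0$ does.

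**Lemma 5.** *For every menu there is a finite measure $\nu$ on $(0,\infty)$ such that the profit is at most $\int R\,d\nu$ and*

$$\int\min\{\theta,r\}\,\nu(dr)\le C(\theta)\qquad\text{for all }\theta\ge0.$$

*For a menu of policies, we also have $\nu((r,\infty))\le m((r,\infty))$ for all $r\ge0$.*

*Proof.* Associate with each contract the function $f(\theta)=\rho_\theta(Y)-\mathbb EX$. By the first formula in (1), $f$ is concave and nondecreasing, and $f(0)=\pi$. The null contract gives $f=C$.

Let $W$ be the infimum of $f$ over the contracts in the menu with $\pi\ge0$. Then $W$ is concave and nondecreasing, and $0\le W(\theta)\le C(\theta)\le\min\{\theta\,\mathbb EX,\bar x\}$. Consequently

$$W(\theta)=\int\min\{\theta,r\}\,\nu(dr),\qquad\text{where }\nu((r,\infty))=W'_+(r).$$

Suppose type $\theta$ chooses a contract with $\pi\ge0$. Then $f\ge W$ with equality at $\theta$, so $f'_+(\theta)\ge W'_+(\theta)$. By concavity,

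$$\pi=f(0)\le f(\theta)-\theta f'_+(\theta)\le W(\theta)-\theta W'_+(\theta)=\int_{(0,\theta]}r\,\nu(dr).$$

The final bound on $\pi$ is trivial if $\pi<0$. Averaging over types gives $\int R\,d\nu$.

For a policy, $0\le I'\le1$, and additivity over layers gives

$$C(\theta)-f(\theta)=-\pi+\int I'(x)\min\{\theta S(x),F(x)\}\,dx.$$

This is nondecreasing in $\theta$. So is $C-W$, which is a supremum of such functions. Hence $W'_+\le C'_+$, which is the last claim. ∎

### 4.2. Optimal Menus of Securities

**Proposition 6.** *For every bounded cost and every prior on $[0,1)$,*

$$V_{\rm AD}=\int\hat\varphi(F(x))\,dx=\mathrm E\,\rho_\vartheta(X)-\mathbb EX .$$

*The value is attained by a menu in which $0\le J\le X$ and $X-J$ is nonincreasing in $U$. With $T$ scenarios, this menu has at most $2(T-1)$ contracts besides the null one.*

*Proof.* By Lemmas 4 and 5, every menu earns at most

$$\int R\,d\nu\le\int\hat R\,d\nu=\mathrm E\int\min\{\vartheta,r\}\,\nu(dr)\le\mathrm E\,C(\vartheta).$$

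To attain this bound, fix a layer $x$, put $v=F(x)$, and take $l,h,\lambda$ from (3). Consider the following three options for that layer.

| Option | Retained loss | Premium | Profit | Assigned to |
|---|---|---|---|---|
| No cover | $\mathbf 1\{U<1-v\}$ | $0$ | $0$ | $\chi<l$ |
| Cover with exclusion | $\mathbf 1\{U<\lambda(1-h)\}$ | $1-\lambda$ | $(1-\lambda)l$ | $l\le\chi<h$ |
| Full cover | $0$ | $1$ | $(1-\lambda)l+\lambda h$ | $\chi\ge h$ |

The profits follow from $1-v=(1-\lambda)(1-l)+\lambda(1-h)$. With $k=1/(1-\chi)$, type $\chi$ evaluates the options at

$$c_0=\min\{1,k(1-v)\},\qquad c_1=1-\lambda+\min\{1,\lambda k(1-h)\},\qquad c_2=1.$$

If $\chi\ge h$, then $k(1-h)\ge1$, so $c_2=c_0\le c_1$. If $\chi<h$, then $c_1=1-\lambda+\lambda k(1-h)\le c_2$, and

$$k(1-v)-c_1=(1-\lambda)\big(k(1-l)-1\big).$$

The right side has the sign of $\chi-l$. Thus $c_1\le c_0$ when $l\le\chi<h$, and $c_0\le c_1$ when $\chi<l$. Each type is therefore assigned a cheapest option.

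Define the contract of type $\chi$ by integrating her premiums and retained losses over the layers. All retained losses are nonincreasing in $U$, so every type evaluates every such contract layer by layer. Her own contract is then at least as good as any other, including the null one. Layer $x$ earns $(1-\lambda)\varphi(l)+\lambda\varphi(h)=\hat\varphi(v)$ in expectation, and (4) gives the formula.

With $T$ scenarios there are at most $T-1$ values of $v$, each with two thresholds. ∎

The company thus earns what it would earn with complete information against the virtual type $\vartheta$. The exclusions serve only to screen, since the company is risk-neutral. If $X$ has a continuous distribution, then $U=S(X)$ and the menu uses no lottery. One sufficiently rare scenario also makes the lottery unnecessary.

**Corollary 7.** *There are bounded nonnegative families $\pi_\theta,w_\theta$ with $\mathrm E\,\pi_{\boldsymbol\theta}=V_{\rm AD}$ and*

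$$\pi_\theta+\theta w_\theta\le\min\{C(\theta),\ \pi_{\theta'}+\theta w_{\theta'}\}\qquad\text{for all }\theta,\theta'.\tag{5}$$

*If some scenario has $0<p^t\le1-\boldsymbol\chi$ almost surely, then $V_{\rm AD}$ is attained without a lottery, though possibly without $J\le X$.*

*Proof.* In the menu above, let $\pi_\theta$ be the profit from type $\theta$, let $Q_\theta$ be her retained loss, and put $w_\theta=\mathbb EQ_\theta$. The table shows that $Q_\theta$ vanishes outside $\{U<1-\chi\}$, so $\rho_\theta(Q_\theta)=(1+\theta)w_\theta$. Also $\rho_\theta(Q_{\theta'})\le(1+\theta)w_{\theta'}$ by (1). Optimality of her choice gives (5).

For the second claim, offer the final costs $\mathbb EX+\pi_{\theta'}+w_{\theta'}(\mathbf 1_t/p^t-1)$. Type $\theta$ evaluates them at exactly $\mathbb EX+\pi_{\theta'}+\theta w_{\theta'}$, so (5) applies. ∎

### 4.3. Securities Versus Insurance Policies

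For policies, the concave envelope is replaced by the running maximum $R^*(r)=\max_{\theta\le r}R(\theta)$.

**Lemma 8.** $V_{\rm pol}=\int R^*\,dm$.

*Proof.* The function $R^*$ is nonnegative and nondecreasing, so Lemma 5 bounds the profit by $\int R^*d\nu\le\int R^*dm$.

Conversely, let $\theta_x$ be the smallest maximizer of $R$ on $[0,F(x)/S(x)]$. It is monotone in $x$. Sell layer $x$ for $(1+\theta_x)S(x)$, which is at most $1$. Buying the layer is optimal when $\theta\ge\theta_x$, and declining is optimal otherwise. Any measurable set of layers forms a policy, and layer $x$ earns $S(x)R(\theta_x)$. ∎

**Proposition 9.** *For every bounded cost and every prior, $V_{\rm AD}\le2V_{\rm pol}$. If $\boldsymbol\theta\in[\underline\theta,\bar\theta]\subset(0,\infty)$ and $K=\bar\theta/\underline\theta$, then*

$$V_{\rm AD}\le\frac{2\sqrt K}{1+\sqrt K}\,V_{\rm pol}.\tag{6}$$

*For each such interval, equality holds for some two-valued cost and some prior on the endpoints. For a given prior, $V_{\rm AD}=V_{\rm pol}$ for all costs if and only if $R^*$ is concave.*

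*Proof.* It suffices to compare $\hat R(r)$ with $R^*(r)$ for each $r>0$. Since $R(\theta)/\theta$ is nonincreasing,

$$R(\theta)\le R^*(r)\max\{1,\theta/r\}\le R^*(r)(1+\theta/r).\tag{7}$$

The last expression is affine in $\theta$, so $\hat R(r)\le2R^*(r)$.

Now suppose $\boldsymbol\theta\in[\underline\theta,\bar\theta]$. If $r\le\underline\theta$, then $\hat R(r)=r=R^*(r)$. If $r\ge\bar\theta$, both equal $\max R$. Otherwise let $L$ be the affine function with $L(\underline\theta)=1$ and $L(\bar\theta)=\bar\theta/r$. Its slope lies in $[0,1/r]$, so $L\ge0$ on $[0,\infty)$.

By (7) and convexity of the maximum, $R\le R^*(r)L$ on $[\underline\theta,\bar\theta]$. This inequality extends to $[0,\underline\theta]$, where $R$ is linear, and beyond $\bar\theta$, where $R$ vanishes. Hence

$$\frac{\hat R(r)}{R^*(r)}\le L(r)=1+\frac{\bar\theta+\underline\theta-r-\underline\theta\bar\theta/r}{\bar\theta-\underline\theta}\le1+\frac{\sqrt K-1}{\sqrt K+1},$$

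which proves (6).

For equality, take $r=(\underline\theta\bar\theta)^{1/2}$ and let $X$ be the indicator of an event of probability $1/(1+r)$. Put prior mass $1/\sqrt K$ on $\bar\theta$ and the rest on $\underline\theta$. Then $R^*(r)=\underline\theta$, and $R=\underline\theta L$ at both endpoints, so both inequalities are equalities.

Finally, two-valued costs make $m$ a point mass at any chosen $r$. The two values therefore agree for all costs exactly when $R^*=\hat R$. As $R\le R^*\le\hat R$, this means that $R^*$ is concave. ∎

### 4.4. Posted Prices

#### 4.4.1. Profit Guarantees

Under a tariff, the prosumer chooses both a deductible and the scenarios in which to buy cover.

**Lemma 10.** *Let $b\ge0$ and $\bar J\ge X$, and put $M_\theta(x)=\mathbb E[\min\{b,\theta\};X>x]$. Type $\theta$ has a best response with profit*

$$\int\mathbb E\big[b\,\mathbf 1\{b\le\theta\};X>x\big]\ \mathbf 1\{M_\theta(x)\le F(x)\}\,dx .$$

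*Proof.* For fixed $\eta$ and any $J\ge0$,

$$aJ+(1+\theta)(X-J-\eta)^+\ge(1+\min\{b,\theta\})(X-\eta)^+,$$

with equality at $J=(X-\eta)^+\mathbf 1\{b\le\theta\}$. It remains to minimize $\eta+\mathbb E[(1+\min\{b,\theta\})(X-\eta)^+]$. This convex function has right derivative $F(\eta)-M_\theta(\eta)$, which is nonpositive for $\eta<0$. So $\eta^*=\min\{x\ge0:M_\theta(x)\le F(x)\}$ is a minimizer. The corresponding $J$ respects the cap, and $\mathbb E[bJ]$ is the stated integral. ∎

We use three tariffs. Each works with any cap $\bar J\ge X$, so the cap can be common to all prosumers.

**Lemma 11.** *(a) For every prior and every $r>0$, $V_{\rm post}\ge\hat R(r)\,m([r,\infty))$.*

*If $\boldsymbol\theta\ge\underline\theta>0$, then also*

*(b) $V_{\rm post}\ge C(\underline\theta)$, and*

*(c) $V_{\rm post}\ge\frac1{40}\int_{[3,\infty)}\hat R\,dm$.*

*Proof.* (a) Apply (3) at $v=r/(1+r)$. Independently of $X$, let $b=h/(1-h)$ with probability $\lambda(1-h)/(1-v)$, and let $b=l/(1-l)$ otherwise. If $h=1$, only the second value occurs. By (3), $\mathbb Eb\le r$ and $\mathbb ER(b)=\hat R(r)$.

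On a layer with $F/S\ge r$, every type has $M_\theta\le rS\le F$. By Lemma 10, that layer earns $S\hat R(r)$ in expectation. The other layers earn nonnegative amounts.

(b) Take $a=(1+\underline\theta)\mathbf 1\{U<1/(1+\underline\theta)\}$. For every type, $z=a$ is feasible in (1). Thus $\mathbb E[aJ]+\rho_\theta(X-J)\ge\mathbb E[aX]$, with equality at $J=X$. The profit is $\mathbb E[aX]-\mathbb EX=C(\underline\theta)$.

(c) *Price levels.* Write $\boldsymbol\theta=\Theta(\xi)$, with $\xi$ uniform and $\Theta$ nonincreasing. Call $j\ge1$ a *record* if $2^{-j}\Theta(2^{-j})$ strictly exceeds its values at all smaller indices. List the records as $1=j_1<j_2<\cdots$ and put

$$q_i=2^{-j_i},\qquad\beta_i=\Theta(q_i),\qquad u_i=\frac1{4\beta_i}.$$

If the list ends, put $q_i=u_i=0$ after its end. The products $q_i\beta_i$ increase along the list and $q_{i+1}\le q_i/2$, so $u_{i+1}\le u_i/2$.

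If $2^{-j}<\Pr(\boldsymbol\theta\ge\theta)\le2^{1-j}$, then $\theta\le\Theta(2^{-j})$. Passing to the last record not exceeding $j$ gives

$$R(\theta)\le2\sup_i\,q_i\min\{\theta,\beta_i\}\qquad\text{for all }\theta,\tag{8}$$

where the supremum is over the list.

*The tariff.* Set $b=\beta_i$ on $\{u_{i+1}\le U<u_i\}$ and $b=0$ on $\{U\ge u_1\}$. Call the event $\{q_i/2<\xi\le q_i\}$ *band $i$*. The bands are disjoint. Types in band $i$ satisfy $\theta\ge\beta_i$, and also $\theta\le\beta_{i+1}$ if record $i+1$ exists.

Fix a layer with $r=F/S\ge3$, so that $s=S(x)\le1/4$. Let $n$ be the least index with $u_n<s$. Put $A=q_{n-1}\beta_{n-1}$, or $A=0$ if $n=1$.

*The target.* By (8), $R(\theta)\le2(A+q_n\theta)$ for all $\theta$, so $\hat R$ satisfies the same bound. We also have $Au_n\le q_n/4$. Therefore

$$s\hat R(r)\le2(As+q_n)\le2A(s-u_n)+\tfrac52q_n .$$

*The profit.* For a type in band $n-1$ or $n$, split $M_\theta(x)=\mathbb E[\min\{b,\theta\};U<s]$ over the ranges $[u_n,s)$, $[u_{n+1},u_n)$ and $[0,u_{n+1})$ of $U$. When nonzero, the three parts are at most $\beta_{n-1}u_{n-1}$, $\beta_nu_n$ and $\beta_{n+1}u_{n+1}$, each of which equals $1/4$. So $M_\theta(x)\le3/4\le F(x)$.

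By Lemma 10, a type in band $n-1$ yields at least $\beta_{n-1}(s-u_n)$ on this layer. A type in band $n$ yields at least $\beta_n(u_n-u_{n+1})\ge1/8$. The layer therefore earns at least

$$\tfrac12A(s-u_n)+\tfrac1{16}q_n\ \ge\ \tfrac1{40}\,s\hat R(r),$$

where the term of a nonexistent band is zero. Integrating over these layers proves (c). ∎

**Proposition 12.** *For every bounded cost and every prior with $\boldsymbol\chi\ge\underline\chi>0$,*

$$V_{\rm AD}\le\big(43+\ln(1/\underline\chi)\big)V_{\rm post}.$$

*Under the hypothesis of (6), we also have $V_{\rm AD}\le(1+\ln K)V_{\rm post}$. If $X$ takes two values, then $V_{\rm post}=V_{\rm AD}$ for every prior.*

*Proof.* Since $\hat R$ is continuous and nondecreasing with $\hat R(0)=0$, Lemma 11(a) gives $t\,m(\{\hat R>t\})\le V_{\rm post}$ for all $t>0$. For $y\ge\underline\theta$, the bound $\hat R(r)\le r$ and Lemma 11(b) then give

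$$\int\min\{\hat R,y\}\,dm\le C(\underline\theta)+\int_{\underline\theta}^y m(\{\hat R>t\})\,dt\le\Big(1+\ln\frac y{\underline\theta}\Big)V_{\rm post}.$$

For the first claim, let $\underline\theta=\underline\chi/(1-\underline\chi)$ and take $y=\max\{3,\underline\theta\}$. This bounds $\int_{(0,3)}\hat R\,dm$ by $(1+\ln(3/\underline\chi))V_{\rm post}$. Add Lemma 11(c) and use $41+\ln3<43$.

For the second claim, take $y=\bar\theta$, which bounds $\hat R$. For the third, $m$ is a point mass and Lemma 11(a) applies. ∎

In the extremal instances of Proposition 9 the cost has two values. Posted security prices can therefore earn arbitrarily close to twice as much as the best menu of policies.

#### 4.4.2. Tightness of the Logarithm

**Proposition 13.** *Let $\Lambda=\ln(1/\underline\chi)$. As $\underline\chi\to0$, there are instances with finitely many equiprobable scenarios and the two types $\underline\chi$ and $1/2$ for which*

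$$V_{\rm AD}\ge V_{\rm pol}\ge\big(\Lambda-2\ln\Lambda-O(1)\big)V_{\rm post}.$$

*Proof.* Take an even number $T$ of scenarios. Let $Z=T/t$ in scenario $t\le T/2$, and $Z=0$ otherwise. Then $\mathbb P(Z>y)\le1/y$ and $\mathbb EZ\ge\ln(T/2)$. Put $X=T-Z$, and give the high type $\chi=1/2$ probability $\delta$. She accepts full cover at premium $T$, so $V_{\rm pol}\ge\delta\ln(T/2)$.

We claim that

$$V_{\rm post}\le\underline\chi T+\ln\frac1{1-\delta}.\tag{9}$$

The proposition follows on taking $\delta=1/\Lambda$ and $T$ the even integer nearest to $1/(\underline\chi\Lambda^2)$.

To prove (9), fix a tariff and write $b^-=\max\{-b,0\}\le1$ for its subsidy. Let $\pi_H$ and $\pi_L$ be the profits from the two types.

*The low type.* The layer computation in (2) shows that her risk premium for any cost with values in $[0,T]$ is at most $\underline\chi T$. Her chosen cost has a mean no larger than its CVaR, and a CVaR no larger than that of any alternative. Hence

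$$\pi_L\le\mathbb E[bJ']+\underline\chi T\qquad\text{whenever }0\le J'\le\min\{\bar J,X\}.\tag{10}$$

*The high type.* Substitute $\eta=T-d$ in (1). Her portfolio $J$, together with some $d$, minimizes

$$\mathbb E\big[bJ+|d-Z-J|\big].$$

By pointwise optimality, $J=0$ where $b>1$, and $J\le(d-Z)^+$ where $b\ge0$. If $d\le0$, then $\pi_H\le0$, and (10) with $J'=0$ gives (9). So assume $d>0$, and let $B=\{0<d-Z\le J\}$.

For small $\tau>0$, replace $d$ by $(1-\tau)d$. Replace $J$ by $(J-\tau d)^+$ on $B$ and by $(1-\tau)J$ elsewhere. This respects the cap. At $\tau=0$, the integrand has right derivative

- $-bd$ on $B$;
- $-bJ-(d-J)\le-bJ$ on $\{d-Z>J\}$;
- $-bJ+(d-J)\le-bJ+d$ on $\{Z\ge d\}$.

These events partition the space, and the difference quotients are bounded. By optimality the expected derivative is nonnegative, so

$$\pi_H=\mathbb E[bJ]\le d\,\mathbb P(Z\ge d)+\mathbb E[b(J-d);B]\le d\,\mathbb P(Z\ge d)+\mathbb E[b^-Z;B].$$

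The last step uses $J\le d$ where $b\ge0$, and $d-J\le Z$ on $B$.

*Combining the types.* The low type can buy the same subsidized securities. Put $d_0=\min\{d,T\}$ and $J'=(d_0-Z)\mathbf 1_{B\cap\{b<0\}}$. Then $0\le J'\le\min\{J,X\}$, so (10) gives

$$\pi_L\le\underline\chi T-\mathbb E[b^-(d_0-Z);B].$$

We have $d\,\mathbb P(Z\ge d)=d_0\,\mathbb P(Z\ge d)$, $b^-\le1$ and $B\subset\{Z<d\}$. Therefore

$$\begin{aligned}\delta\pi_H+(1-\delta)\pi_L-\underline\chi T&\le\delta d_0\,\mathbb P(Z\ge d)+\mathbb E\big[(Z-(1-\delta)d_0)^+;Z<d\big]\\&=\int_{(1-\delta)d_0}^{d_0}\mathbb P(Z>y)\,dy\ \le\ \ln\frac1{1-\delta}.\end{aligned}$$

This proves (9). ∎

### 4.5. Inter-Agent Trading

Now let prosumers with costs $X_n$ and types $\theta_n$ trade securities among themselves. Assume that they choose from the company's menu as a group, minimizing the sum of their CVaRs.

**Proposition 14.** *The group behaves as one prosumer with cost $\sum_nX_n$ and type $\min_n\theta_n$, so the preceding results apply to it. For any joint law of the bounded costs and any joint prior,*

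$$V_{\rm AD}\Big(\sum_nX_n,\ \min_n\boldsymbol\theta_n\Big)\le\sum_nV_{\rm AD}(X_n,\boldsymbol\theta_n).$$

*Proof.* The first claim is the standard risk-sharing identity for CVaR. Monotonicity in $\theta$ and subadditivity give $\sum_n\rho_{\theta_n}(Y_n)\ge\rho_{\min_n\theta_n}(\sum_nY_n)$. Equality holds when the least risk-averse member bears all the risk.

For a fixed prior, Proposition 6 writes $V_{\rm AD}$ as an average of CVaRs minus the mean. It is therefore subadditive in the cost. The curve $\varphi$ of the minimum type lies below that of each member, and the same holds for the concave envelopes. Combining these two facts gives the inequality. ∎

## 5. Numerical Examples

All values below are exact.

*Comparison of the designs.* Take 16 equiprobable scenarios, with cost $1$ in four of them and $0$ otherwise. Let $\chi=0.5$ with probability $2/3$ and $\chi=0.9$ with probability $1/3$. Then $R(1)=1$, $R(9)=3$, $R^*(3)=1$ and $\hat R(3)=3/2$.

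| Known type | $V_{\rm AD}$ | $V_{\rm post}$ | $V_{\rm pol}$ | Averaged price |
|---|---|---|---|---|
| $5/12$ | $3/8$ | $3/8$ | $1/4$ | $0$ |

An optimal tariff prices three of the bad scenarios at $1/8$ each, the fourth at $5/8$, and the others at their probability. The low type buys three securities and the high type buys four. The company gains by pricing identical scenarios differently.

The last column uses the price $p^t\,\mathrm E[1/(1-\boldsymbol\chi)]=7/24$ from Proposition 15 of Shilov et al. (2023). At that price neither type buys. The averaging rule therefore need not maximize profit when each prosumer knows her own level.

*A continuum of types.* Spread the two atoms uniformly over $[0.5,0.51]$ and $[0.9,0.91]$. The values $R(1)$, $R(9)$ and $R^*(3)$ do not change, so $V_{\rm AD}\ge\frac32V_{\rm pol}$. For a two-valued cost, the exclusion can be triggered by an independent coin, which makes the contract a lottery over policies. This answers the continuum question of Ghossoub et al. (2026) affirmatively in its version for CVaR types and a two-valued loss.

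*Pooling.* Take two independent copies of the first cost, held by prosumers who share one type drawn from the two-point prior. Pooling lowers $V_{\rm AD}$ from $3/4$ to $21/32$, but raises $V_{\rm pol}$ from $1/2$ to $5/8$. The inequality of Proposition 14 thus fails for policies.

*Uniform prior.* For the uniform prior used in the experiments of Shilov et al. (2023), $\varphi(c)=c(1-c)$ is concave. With $X'$ an independent copy of $X$,

$$V_{\rm AD}=V_{\rm pol}=\int F(1-F)\,dx=\tfrac12\,\mathbb E|X-X'|.$$

The complete-information profit is $\mathrm E\,C(\boldsymbol\theta)=\int S\ln(1/S)\,dx$. For a cost uniform on $[0,1]$, the two values are $1/6$ and $1/4$.

## 6. Concluding Remarks

With a hidden CVaR level and an exogenous cost, securities earn the concave envelope of the revenue curve on each layer, while policies earn its running maximum. The two differ by a factor of at most 2. Posted prices are optimal for two-valued costs and lose a bounded factor when risk levels stay away from zero. Nearly risk-neutral buyers can make that factor logarithmically large.

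We have not characterized the optimal tariff for general costs, and the constant 43 is not optimized. The case in which hedging changes the energy trades also remains open.

## 7. Appendix: Other Families of Risk Measures

For $\theta\ge0$, let $g_\theta:[0,1]\to[0,1]$ be nondecreasing, with $g_\theta(0)=0$ and $g_\theta(1)=1$. Replace CVaR by the cash-invariant functional defined for $Y\ge0$ by $\rho_\theta(Y)=\int_0^\infty g_\theta(\mathbb P(Y>y))\,dy$. Assume that

1. $g_0(s)=s$, and $g_\theta(s)$ is concave and nondecreasing in $\theta$;
2. $g_\theta(s)\le(1+\theta)s$, and $g_\theta(s)/s\to1+\theta$ as $s\to0$.

Examples are $1-(1-s)^{1+\theta}$ and $(1+\theta)s/(1+\theta s)$. The second is, in loss form, one of the families of Ghossoub et al. (2026).

**Proposition 15.** *Under these assumptions, if $X$ and $\boldsymbol\theta$ are bounded, then $V_{\rm AD}=\mathrm E\,\rho_\vartheta(X)-\mathbb EX$, with $\vartheta$ as in Lemma 4. We claim neither attainment nor $J\le X$ in this generality.*

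*Proof.* By the first assumption, each contract's function $f$ is concave and nondecreasing with $f(0)=\pi$. We still have $C(\theta):=\rho_\theta(X)-\mathbb EX\le\min\{\theta\,\mathbb EX,\bar x\}$. The first part of Lemma 5 and the upper bound in Proposition 6 use only these facts.

For the lower bound, write $C(\theta)=\int\min\{\theta,r\}\,m(dr)$. The measure $(1+r)\,m(dr)$ is finite. Let $r(x)$ be its right-continuous increasing rearrangement, on an interval whose length is its mass. By (2), the bounded cost with distribution function $r(x)/(1+r(x))$ on that interval has CVaR risk premium $C$. Corollary 7, applied to that cost, gives pairs $(\pi_\theta,w_\theta)$ satisfying (5), with $\mathrm E\,\pi_{\boldsymbol\theta}=\mathrm E\,C(\vartheta)$.

Fix $\varepsilon\in(0,1)$ and an event $D$ of probability $s$. For each $(\pi,w)$ in the compact closure of these pairs, offer the final cost

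$$\mathbb EX+(1-\varepsilon)\pi+w(\mathbf 1_D/s-1).$$

The convergence $g_\theta(s)/s\to1+\theta$ is uniform on bounded sets, because the functions are monotone in $\theta$ and the limit is continuous. For small $s$, each type's evaluation therefore lies between $\mathbb EX+(1-\varepsilon)\pi+\theta w-\varepsilon^2$ and $\mathbb EX+(1-\varepsilon)\pi+\theta w$.

By (5), type $\theta$ is willing to participate. If she chooses $(\pi,w)$, then

$$(1-\varepsilon)\pi+\theta w-\varepsilon^2\le(1-\varepsilon)\pi_\theta+\theta w_\theta .$$

Combining this with (5) gives $\pi\ge\pi_\theta-\varepsilon$. The profit is thus at least $(1-\varepsilon)(\mathrm E\,C(\vartheta)-\varepsilon)$. Letting $\varepsilon\to0$ completes the proof. ∎
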